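# Integrating a Sum of $T$ Shallow Trees with About $\sqrt T$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian numerical integration estimates an integral through a model of the integrand, and the known guarantees for tree-based models take effect once the integrand has been learned. We show that for sums of trees the integral can be found quadratically sooner. Throughout, evaluations are noise-free and the distribution is uniform on the cube. Suppose the integrand is a sum of $T$ unknown trees of depth $o(\log T)$, with cutpoints on a fixed regular grid. Then a randomised sequential design recovers its integral exactly, with high probability, from $T^{1/2+o(1)}$ evaluations in any dimension. In high dimension the exponent $1/2$ is optimal, and a quadrature rule chosen independently of the data needs order $T$ evaluations. For averages of arbitrarily many bounded trees of fixed depth on such a grid, the design attains the optimal dimension-free rate $n^{-3/2}$ up to logarithms. Under the standard prior for Bayesian additive regression trees (BART) in high dimension, with grid or continuous cutpoints, we show that $T^{1/2+o(1)}$ is the budget at which the optimal Bayes risk starts to beat the Monte Carlo rate.

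## 1 Introduction

Many quantities in statistics and machine learning are integrals of functions that are expensive to evaluate. We study the approximation of
$$\Pi[f]=\int_{[0,1)^d} f(x)\,dx$$
from $n$ values of $f$, where $d$ may be much larger than $n$. Monte Carlo integration has error of order $n^{-1/2}$ in every dimension. Bayesian probabilistic numerical integration tries to do better by placing a prior on $f$ and reporting the posterior of $\Pi[f]$. With a Gaussian process prior this gives Bayesian quadrature (GP-BQ) [3], whose estimate is a weighted sum of function values.

Zhu, Liu, Kang, Shen, Flaxman and Briol [23] replaced the Gaussian process by BART [6], a prior on sums of $T$ shallow trees. Their method, BART-Int, is aimed at discontinuous and high-dimensional integrands. Its estimate is nonlinear in the data, and its design can respond to the observed values. Their work raises a basic question: how many evaluations does it take to integrate a sum of trees?

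The natural guess is at least one per tree, and three lines of work point to it.

1. **Posterior contraction.** The theorem of [23] bounds the integration error using the rate at which the posterior learns $f$. Analyses of fitted control variates have the same structure [4, 14, 17]. A forest has at least $T$ free parameters to learn.
2. **Sparse recovery.** A shallow forest with binary inputs has a sparse Fourier expansion. It can be recovered from a number of evaluations proportional to the sparsity, up to a factor involving the depth and $\log d$ [1].
3. **The Gaussian limit.** As $T$ grows, BART approaches a Gaussian process [15]. Under a Gaussian prior and a fixed budget, neither nonlinearity nor sequential design lowers the mean squared error [21].

The guess is wrong by a square root.

***Contributions of the paper:*** We construct a sequential design for noise-free evaluations of a shallow forest with cutpoints on a regular grid. With about $n$ evaluations, it is as accurate as Monte Carlo would be if the best forest of $n^2$ trees were supplied free of charge as a control variate (Theorem 1). In particular it integrates such forests exactly. We prove that the square is optimal in high dimension and cannot be reached by a data-independent quadrature rule (Theorem 2). We then turn to the BART prior itself, with no cap on depth and with either grid or continuous cutpoints (Theorem 3). In high dimension, a suitably designed BART-Int beats the Monte Carlo rate from $T^{1/2+o(1)}$ evaluations onwards, and no method does so below order $\sqrt T$. The integrand itself cannot be learned from fewer than order $T$ evaluations.

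## 2 Background: Forests, BART and Sequential Methods

A *tree* partitions $[0,1)^d$ by recursive splits of the form $\{x_i<c\}$ and is constant on each leaf. Its *depth* is the largest number of splits on a path from the root to a leaf. Fix integers $D,q\ge2$. Let $\mathcal F_T$ be the set of sums of $T$ trees of depth at most $D$ whose cutpoints are multiples of $1/q$. Put $\mathcal F_\infty=\bigcup_T\mathcal F_T$ and
$$\mathcal A=\Big\{\sum_{t=1}^m f_t:\ m\ge1,\ f_t\in\mathcal F_1,\ \sum_t\|f_t\|_\infty\le1\Big\}.$$
The class $\mathcal A$ contains all averages of such trees with values in $[-1,1]$. The case $q=2$ corresponds to binary covariates.

Under the *BART prior*, the $T$ trees are independent. A node at depth $l\ge0$ splits with probability $\alpha(1+l)^{-\beta}$, where $\alpha\in(0,1)$ and $\beta>0$. The splitting coordinate is uniform among those with an available cutpoint, and the cutpoint is uniform among those available. A node with no available cutpoint is a leaf. With *continuous cutpoints*, every interior point of the side of the cell is available. With *grid cutpoints*, only the interior multiples of $1/q$ are. Leaf values are independent $\mathcal N(0,1/T)$. With this scaling, Monte Carlo has mean squared error at most $1/n$.

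A *sequential method* chooses each of at most $n$ nodes as a measurable function of the earlier values and a random seed. It observes $f$ exactly at these nodes and returns an estimate. Only evaluations are counted as cost. Its *error on a class* is the smallest $\varepsilon$ such that, for every $f$ in the class, the estimate is within $\varepsilon$ of $\Pi[f]$ with probability at least $3/4$. Taking the median of $O(\log(1/\delta))$ runs raises $3/4$ to $1-\delta$.

A *fixed rule* has the form $w_0+\sum_{a=1}^n w_af(x_a)$, where the nodes and weights may be random but do not depend on $f$. GP-BQ is a fixed rule whenever its prior is chosen in advance and its nodes are either chosen in advance or selected by a posterior variance criterion.

## 3 Numerical Integration without Learning the Trees

The idea is easiest to see for a sum of $T$ terms $z_{ij}x_ix_j$ with $x\in\{\pm1\}^d$. Assign the coordinates at random to $m$ groups, and flip the signs of whole groups according to a Hadamard matrix. This takes $O(m)$ evaluations and cancels every term that straddles two groups, although none of those terms has been identified. About $T/m$ terms lie inside a group and survive. Each group can be examined separately, so only the survivors need further work. Balancing $m$ against $T/m$ suggests a cost of $\sqrt T$.

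For deeper trees, interactions of different orders call for different numbers of groups. We therefore refine the groups one split at a time.

### Patterns

A function $f\in\mathcal F_\infty$ is constant on grid cells, so we regard it as a function on $\mathbb Z_q^d$ and write
$$f=\sum_{k\in\mathbb Z_q^d}\hat f(k)\chi_k,\qquad \chi_k(x)=e^{2\pi \mathrm i\,k\cdot x/q},\qquad \Pi[f]=\hat f(0).$$
The *order* of $k$ is its number of nonzero entries. A leaf indicator depends on at most $D$ coordinates, so $\hat f$ vanishes on frequencies of order above $D$. For a $\{0,1\}$-valued function $\varphi$ of the frequency, set
$$f_\varphi=\sum_k\varphi(k)\hat f(k)\chi_k,\qquad W(\varphi)=\sum_k\varphi(k)|\hat f(k)|^2 .$$

For $V\subseteq[d]=\{1,\dots,d\}$ and disjoint $L,R\subseteq[d]$, define the indicators
$$Z_V(k)=\mathbb 1\Big\{\sum_{i\in V}k_i=0\Big\},\qquad N_V(k)=Z_V(k)\,\mathbb 1\{k_V\ne0\},\qquad M_{L,R}=Z_{L\cup R}-Z_LZ_R,$$
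with sums taken modulo $q$. Then $\mathbb 1\{k=0\}=Z_{[d]}-N_{[d]}$, and for $V=L\cup R$,
$$N_V=M_{L,R}+N_LZ_R+Z_LN_R-N_LN_R. \tag{1}$$
To check (1), note that all terms vanish unless the sum over $V$ is zero. If it is zero and the sum over $L$ is not, both sides equal one. If the sums over $L$ and $R$ are both zero, (1) is inclusion–exclusion.

A *pattern* $\varphi$ is an ordered product of factors of types $Z$, $N$ and $M$ whose index sets partition $[d]$. These sets are its *blocks*, and they may be empty. Each pattern carries a sign $\operatorname{sgn}(\varphi)$. It is *open* if it has a factor of type $N$, and *closed* otherwise.

Given $J\subseteq[d]$, we form the *children* of an open pattern by applying (1) to its first factor $N_V$, with $L=V\cap J$ and $R=V\setminus J$. The fourth child changes sign. A factor of type $N$ or $M$ can equal one only if $k$ has at least two nonzero entries in its coordinates. We therefore omit any child with more than $D/2$ such factors, since it vanishes on all frequencies of order at most $D$.

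For a target number of trees $T$, set
$$K=T(2q)^D,\quad S=\lceil2\log_2K\rceil+30D,\quad \Lambda=\sum_{m=0}^D\binom Sm6^m,\quad B=\big\lceil10^4\,3^D\Lambda^2\sqrt K\big\rceil .$$

**Proposition 1 (Evaluating patterns).** *Let $f\in\mathcal F_\infty$. Let $\varphi$ be a pattern with at most $S+1$ blocks and at most $D/2$ factors of type $N$.*

*(a) If $\varphi$ is closed, then $f_\varphi(x)$ can be computed at any $x$ from at most $2q^D\Lambda$ values of $f$.*

*(b) If $\varphi$ is open, then at most $2(2q)^D\Lambda$ values of $f$ suffice to sample a real random variable $Y$ with $\mathbb EY^2=W(\varphi)$ and $\mathbb EY^4\le(9q)^DW(\varphi)^2$.*

Let $\widehat W(\varphi)$ be the median of $\lceil8\log(80SB)\rceil$ independent averages, each of $16(9q)^D$ independent copies of $Y^2$. The algorithm expands $\mathbb 1\{k=0\}$ by (1) and follows only the open patterns with the largest estimates.

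> **Algorithm 1: Sequential design for a sum of trees**
>
> **Inputs:** $T$, $D$, $q$ and access to $f$.
>
> 1. Start with the closed pattern $Z_{[d]}$, of sign $+$, and the open pattern $N_{[d]}$, of sign $-$.
> 2. For $s=1,\dots,S$:
>    - Draw a uniformly random subset $J_s\subseteq[d]$ and replace every open pattern by its children.
>    - Add the closed children to the list of closed patterns.
>    - If more than $B$ open patterns remain, keep the $B$ with the largest $\widehat W$ and discard the others.
> 3. Discard all remaining open patterns. Draw an independent uniform $X\in\mathbb Z_q^d$ and return
> $$\hat\Pi[f]=\sum_{\varphi\text{ closed}}\operatorname{sgn}(\varphi)f_\varphi(X).$$

The algorithm never identifies the coordinates used by a tree. This is why its number of evaluations does not involve $d$.

## 4 Theoretical Results

We state the guarantee for Algorithm 1, then its optimality, and finally its consequences for BART-Int. The proofs are in the appendices.

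**Theorem 1 (Oracle inequality).** *There is an absolute constant $C$ such that, for all $d,T\ge1$ and $D,q\ge2$, Algorithm 1 uses at most*
$$\sqrt T\,\Big(Cq\Big(1+\frac{\log T}{D}\Big)\Big)^{8D} \tag{2}$$
*evaluations. For every $f\in\mathcal F_\infty$, with probability at least $3/4$,*
$$\big|\hat\Pi[f]-\Pi[f]\big|\le T^{-1/4}\inf_{g\in\mathcal F_T}\|f-g\|_{L^2(\Pi)} .$$
*In particular, every $f\in\mathcal F_T$ is integrated exactly with probability at least $3/4$.*

Three comments help to interpret this result.

1. For fixed $q$ and $D$, the cost (2) is $\sqrt T$ up to logarithms. For fixed $q$, it is $T^{1/2+o(1)}$ whenever $D=o(\log T)$.
2. The error bound is that of Monte Carlo with $\sqrt T$ samples and the best control variate in $\mathcal F_T$. The trees in $f$ are arbitrary, and there may be any number of them.
3. Exponential dependence on depth is unavoidable. For $q=2$, it takes order $2^D$ evaluations to distinguish the zero function from the indicator of a random cell in the first $D$ coordinates.

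**Theorem 2 (Optimality).** *Fix $D,q\ge2$. There are constants $c,C>0$, depending only on $D$ and $q$, for which the following hold.*

*(a) A sequential method with error zero on $\mathcal F_T$ needs $n\ge\min(d,\lfloor\sqrt T\rfloor)$. A fixed rule with error zero on $\mathcal F_T$ needs $n\ge c\min(d,T)$.*

*(b) For all $d$ and all $n\ge2$, some sequential method has error at most $Cn^{-3/2}(\log n)^{12D}$ on $\mathcal A$. If $d\ge4n$, every sequential method has error at least $cn^{-3/2}$ on $\mathcal A$, and every fixed rule has error at least $c/n$.*

Now let $f$ be drawn from the BART prior. Let $R_n$ be the infimum, over sequential designs with $n$ evaluations, of the expected posterior variance of $\Pi[f]$. This is the mean squared error of BART-Int with an optimal design and an exactly computed noise-free posterior. No sequential method has a smaller one.

**Theorem 3 (The threshold for BART-Int).** *Fix $\alpha$, $\beta$ and the cutpoint rule. There is $c>0$, depending only on these, for which the following hold.*

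*(a) Fix $\eta\in(0,1/2)$ and let $T^{1/2+\eta}\le n\le T$. With grid cutpoints, for every $A>0$ we have $R_n\le T^{-A}$ for all large $T$. With continuous cutpoints, there is $a>0$ such that $R_n\le n^{-1}(\log T)^{-a}$ for all large $T$. Both bounds are uniform in $d$.*

*(b) If $d\ge4n$ and $n\le c\sqrt T$, then $R_n\ge c/n$.*

*(c) If $d\ge4n$, every fixed rule has mean squared error at least $c/n$, whatever the value of $T$.*

*(d) If $d\ge\max(2,\sqrt T)$ and $n\le cT$, every estimator $\tilde f$ of the integrand based on $n$ sequential evaluations satisfies $\mathbb E\|f-\tilde f\|_{L^2(\Pi)}^2\ge c$.*

Suppose that $d\ge4T$, so that all the conditions on dimension hold for $n\le T$.

1. With grid cutpoints the transition is abrupt. Below order $\sqrt T$, no method improves on Monte Carlo by more than a constant factor. At $T^{1/2+\eta}$, the risk is smaller than every power of $1/T$.
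2. For $T^{1/2+\eta}\le n\le cT$, BART-Int with a suitable design beats GP-BQ with any kernel and design chosen in advance, by a factor tending to infinity. In this range the posterior on $f$ has not contracted in $L^2(\Pi)$, so the gain cannot be explained by contraction in that norm.
3. With continuous cutpoints the gain in (a) is a power of $\log T$. If the depth of the trees is capped at a constant, the proof gives a power of $T$.

## 5 Related Work

Square-root savings are classical for *full* spaces of polynomials. Polynomials of degree $2r$ in $d$ variables form a space of dimension of order $d^{2r}$, and they can be integrated exactly with order $d^r$ nodes. Constructions use sparse grids [16] or orthogonal arrays and codes [11]. This count grows with $d$ and takes no advantage of sparsity. For a general known set of $K$ frequencies, the lattice constructions of [12] guarantee exactness with a number of nodes linear in $K$. The proof of Theorem 1 obtains the square root for any set of $K$ frequencies of low order, even an unknown one. We know of no earlier dimension-free bound for exact integration of forests that is sublinear in $T$.

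The quadratic example of Section 3 is related to probing methods for the trace of a matrix, which use Hadamard vectors and colourings of a known sparsity graph [2, 20]. Searching a tree of frequency sets by estimated energy goes back to Goldreich and Levin [8] and Kushilevitz and Mansour [13]. Their search must find every large coefficient, whereas ours follows only those that have not yet cancelled. The division into large coefficients and a tail is standard in sketching [5].

Our lower bounds use a rank argument of the kind behind the Welch bound [22], together with the Savage–Dickey density ratio [7]. Polynomial gains from sequential design in randomised integration over symmetric convex classes were established by Heinrich [9], for spaces with mixed norms. See [10] for the wider question of when adaptivity helps.

## 6 Discussion

In high dimension, integrating a sum of shallow trees on a grid is quadratically cheaper than learning it. Under the BART prior, the number of trees accordingly determines when BART-Int can overtake Monte Carlo and GP-BQ, and the budget required is about its square root.

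The results have clear limits. They need exact evaluations, since Algorithm 1 relies on cancellation. The factor multiplying $\sqrt T$ in (2) is large, and we make no claim of a practical gain at the usual values of $T$. The design is purpose-built, and we do not know whether the posterior variance criterion of [23] reaches the same threshold. Our lower bounds do not separate sequential methods from nonlinear methods with a fixed design. Finally, with continuous cutpoints we have located the threshold but not the optimal rate above it.

## References

[1] A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause. Efficiently learning Fourier sparse set functions. *NeurIPS*, 2019.

[2] C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

[3] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne and D. Sejdinovic. Probabilistic integration: a role in statistical computation? *Statistical Science*, 34, 2019.

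[4] X. Cai, C. T. Lam and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615, 2022.

[5] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[6] H. A. Chipman, E. I. George and R. E. McCulloch. BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4, 2010.

[7] J. M. Dickey. The weighted likelihood ratio, linear hypotheses on normal location parameters. *Annals of Mathematical Statistics*, 42, 1971.

[8] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[9] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

[10] D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

[11] G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM Journal on Numerical Analysis*, 44, 2006.

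[12] F. Y. Kuo, G. Migliorati, F. Nobile and D. Nuyens. Function integration, reconstruction and approximation using rank-1 lattices. *Mathematics of Computation*, 90, 2021.

[13] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22, 1993.

[14] R. Leluc, F. Portier and J. Segers. Control variate selection for Monte Carlo integration. *Statistics and Computing*, 31, 2021.

[15] C. McCartan and M. Huang. Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844, 2026.

[16] E. Novak and K. Ritter. Simple cubature formulas with high polynomial exactness. *Constructive Approximation*, 15, 1999.

[17] C. J. Oates, M. Girolami and N. Chopin. Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 79, 2017.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

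[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[20] A. Stathopoulos, J. Laeuchli and K. Orginos. Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. *SIAM Journal on Scientific Computing*, 35, 2013.

[21] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[22] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

[23] H. Zhu, X. Liu, R. Kang, Z. Shen, S. Flaxman and F.-X. Briol. Bayesian probabilistic numerical integration with tree-based models. *NeurIPS*, 2020. arXiv:2006.05371.

# Appendices

Appendix A analyses Algorithm 1. Appendix B contains two lemmas for the lower bounds. Appendix C proves Theorems 2 and 3.

## A Analysis of the Sequential Design

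### A.1 Proof of Proposition 1

(a) Let the blocks be $V_0,\dots,V_s$, where $s\le S$, and put
$$F(u)=f\Big(x+\sum_au_a\mathbb 1_{V_a}\Big),\qquad u\in\mathbb Z_q^{s+1}.$$
This is a sum of functions that each depend on at most $D$ of the $u_a$. Its mixed difference in any $D+1$ distinct variables is therefore zero. If $u$ has more than $D$ nonzero entries, this identity expresses $F(u)$ through values at points with fewer nonzero entries. By induction, $F$ is determined by its values at points with at most $D$ nonzero entries. There are at most $\sum_{m\le D}\binom{S+1}mq^m\le2q^D\Lambda$ of these.

The Fourier coefficient of $F$ at $z\in\mathbb Z_q^{s+1}$ is the sum of $\hat f(k)\chi_k(x)$ over those $k$ whose vector of block sums is $z$. A closed pattern depends on $k$ only through its block sums. Hence $f_\varphi(x)$ is a sum of Fourier coefficients of $F$. It is real because $\varphi(k)=\varphi(-k)$.

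(b) Let $V_1,\dots,V_j$ be the blocks of type $N$, and let $U$ be the set of remaining coordinates. Let $\bar\varphi$ be the closed pattern obtained by replacing each $N_{V_a}$ by $Z_{V_a}$. Draw independent uniform points $x,x'$. For $I\subseteq[j]$, let $x^I$ agree with $x'$ on $\bigcup_{a\in I}V_a$ and with $x$ elsewhere. Define
$$Y=2^{-j/2}\sum_{I\subseteq[j]}(-1)^{|I|}f_{\bar\varphi}(x^I).$$
The bound on its cost follows from (a). Writing $\chi_k^V$ for the factor of $\chi_k$ that involves the coordinates in $V$, we have
$$Y=2^{-j/2}\sum_k\bar\varphi(k)\hat f(k)\,\chi_k^U(x)\prod_{a=1}^j\big(\chi_k^{V_a}(x)-\chi_k^{V_a}(x')\big).$$
Terms with some $k_{V_a}=0$ vanish, so $\bar\varphi$ may be replaced by $\varphi$. The functions of $(x,x')$ in the remaining terms are orthogonal, and each has squared norm $2^j$. Thus $\mathbb EY^2=W(\varphi)$.

For the fourth moment we use hypercontractivity [18, Theorem 10.21]. On a finite product space whose marginal atoms all have probability at least $\lambda$, any sum $Y$ of functions of at most $D$ coordinates satisfies $\mathbb EY^4\le(9/\lambda)^D(\mathbb EY^2)^2$. We apply this on $\mathbb Z_q^{2d}$ with $\lambda=1/q$. ∎

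### A.2 Counting patterns

Let $\mathcal G_s$ be the collection of patterns that would be created at step $s$ if Algorithm 1 never discarded any, counted with multiplicity. It depends only on $J_1,\dots,J_s$. The square root comes from the opposite powers of two in the next lemma.

**Lemma 1.** *Let $s\le S$, and let $k$ have order at most $D$.*

*(a) $|\mathcal G_s|\le2^s\Lambda$.*

*(b) $\mathbb E\sum_{\varphi\in\mathcal G_s}\varphi(k)\le2^{-s}\Lambda$.*

*(c) In any subcollection of $\bigcup_s\mathcal G_s$ in which no pattern descends from another, at most $3^D$ patterns equal one at $k$.*

*Proof.* (a) A pattern is specified by choosing one of the four terms of (1) at each step. The first term creates a factor $M$, which is never removed. The fourth increases the total number of factors $N$ and $M$, and this total never decreases. So each of these two terms is chosen at most $D/2$ times, and
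$$|\mathcal G_s|\le\sum_{m\le D}\binom sm2^m2^{s-m}\le2^s\Lambda .$$

(b) Call a pattern *active* if it equals one at $k$. The parent of an active pattern is active. When an active pattern is expanded, the block $V$ being split contains at least two points of the support of $k$. Call the split *separating* if both $L$ and $R$ meet that support.

Each separating split increases the number of blocks that meet the support. A line of descent therefore has fewer than $D$ of them. A separating split yields at most three active children, because $M_{L,R}(k)=1$ forces the other three terms to vanish. A non-separating split yields at most one. Given the past, a split is non-separating with probability at most $1/2$.

Let $a_{s,m}$ be the expected number of active patterns in $\mathcal G_s$ with $m$ separating splits in their history. Then $a_{0,0}\le1$ and
$$a_{s,m}\le\tfrac12a_{s-1,m}+3a_{s-1,m-1}.$$
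By induction $a_{s,m}\le2^{-s}\binom sm6^m$. Summing over $m<D$ proves (b).

(c) The active patterns, if there are any, form a rooted tree. Every vertex has at most three children, and every path from the root has fewer than $D$ branching vertices. This tree has at most $3^D$ leaves. ∎

### A.3 Proof of Theorem 1

**Cost.** The algorithm creates at most $4SB$ patterns. By Proposition 1, each costs at most $C^Dq^{2D}\Lambda\log(80SB)$ evaluations, where $C$ denotes an absolute constant that may change between occurrences. Since $\log(80SB)\le CS$ and $S\le\Lambda$, the total is at most $C^Dq^{2D}\Lambda^5\sqrt K$. Moreover,
$$\Lambda\le(6eS/D)^D,\qquad S/D\le Cq(1+D^{-1}\log T),\qquad \sqrt K=\sqrt T(2q)^{D/2}.$$
These bounds give (2).

**Large coefficients and the tail.** A member of $\mathcal F_T$ has at most $2^DT$ leaves, and each leaf indicator has at most $q^D$ nonzero Fourier coefficients. So it has at most $K$ nonzero coefficients. Let $\mathcal K$ index the $K$ nonzero coefficients of $f$ of largest modulus, or all of them if there are fewer. By Parseval's identity,
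$$\tau^2:=\sum_{k\notin\mathcal K}|\hat f(k)|^2\le\inf_{g\in\mathcal F_T}\|f-g\|_{L^2(\Pi)}^2 .$$
Call a pattern *heavy* if it equals one at some $k\in\mathcal K$. Put
$$U_s=\sum_{\varphi\in\mathcal G_s}\sum_{k\notin\mathcal K}\varphi(k)|\hat f(k)|^2 .$$
The sum of $W$ over the non-heavy patterns of $\mathcal G_s$ is at most $U_s$.

By Lemma 1(a), discarded patterns come only from the generations in
$$\mathcal S=\{s\le S:2^s\Lambda>B\}\cup\{S\}.$$
Writing $6^m=96^m16^{-m}$ gives $\Lambda\le96^D(17/16)^S\le96^D2^{S/10}$. Hence $2^{-S}\Lambda\le2^{-20D}/K$, and
$$\gamma:=\sum_{s\in\mathcal S}2^{-s}\Lambda\le\frac{2\Lambda^2}B+\frac{2^{-20D}}K\le3\cdot10^{-4}\,3^{-D}K^{-1/2}. \tag{3}$$

**A good event.** Each of the following events fails with probability at most $1/20$.

1. *Every estimate that is computed satisfies $W/2\le\widehat W\le3W/2$.* By Chebyshev's inequality and Proposition 1(b), each average lies in this range with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $1/(80SB)$. There are at most $4SB$ medians.
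2. *The generations in $\mathcal S$ contain at most $B/2$ heavy patterns.* By Lemma 1(b) the expected number is at most $K\gamma$, which is below $B/40$.
3. *$\mathcal G_S$ contains no heavy pattern.* The expected number is at most $K2^{-S}\Lambda\le2^{-20D}$.
4. *$\sum_{s\in\mathcal S}U_s\le20\gamma\tau^2$.* By Lemma 1(b) the expectation of the left side is at most $\gamma\tau^2$.

Assume that all four hold, and consider a step $s<S$ at which patterns are discarded. At least $B/2$ of the retained patterns are non-heavy, so one of them has $W\le2U_s/B$. By the first event, every discarded pattern then has $W\le6U_s/B$. The discarded heavy patterns thus have total $W$ at most $3U_s$, and the other discarded patterns have total at most $U_s$. In generation $S$ the discarded total is at most $U_s$, by the third event. Writing $\mathcal D$ for the collection of all discarded patterns, we obtain
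$$\sum_{\varphi\in\mathcal D}W(\varphi)\le4\sum_{s\in\mathcal S}U_s\le80\gamma\tau^2 . \tag{4}$$

**The error.** On frequencies of order at most $D$, the signed sum of the closed and discarded patterns equals $\mathbb 1\{k=0\}$. Therefore
$$\Pi[f]-\hat\Pi[f]=\sum_{\varphi\in\mathcal D}\operatorname{sgn}(\varphi)f_\varphi(X).$$
No discarded pattern descends from another, and $X$ is independent of $\mathcal D$. Parseval's identity, Lemma 1(c), (3) and (4) give
$$\mathbb E_X\big(\Pi[f]-\hat\Pi[f]\big)^2\le\sum_k|\hat f(k)|^2\Big(\sum_{\varphi\in\mathcal D}\varphi(k)\Big)^2\le3^D\sum_{\varphi\in\mathcal D}W(\varphi)\le0.024\,\tau^2K^{-1/2}.$$
By Markov's inequality, the error is at most $\tau K^{-1/4}\le\tau T^{-1/4}$ outside an event of probability at most $4/20+0.024<1/4$. ∎

## B Tools for the Lower Bounds

For a lower bound on average over a prior, we may condition on the seed and assume that the method is deterministic. We may also assume that it makes exactly $n$ evaluations. The first lemma is standard [21].

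**Lemma 2.** *Let $f=\sum_{\ell=1}^N\xi_\ell g_\ell$, with fixed bounded measurable $g_\ell$ and $\xi\sim\mathcal N(0,I)$. Run a deterministic sequential design. Let $\Phi=(g_\ell(x_a))$ be the resulting $N\times n$ matrix, and let $H$ be the orthogonal projection onto its column space. Then $\mu=H\xi$ is determined by the data, and given the data, $\xi\sim\mathcal N(\mu,I-H)$. Moreover $\mathbb E|\mu|^2\le n$. With $v=(\Pi[g_\ell])_\ell$, the conditional law of $\Pi[f]$ is Gaussian with variance*
$$|(I-H)v|^2=\min_{w\in\mathbb R^n}|v-\Phi w|^2 .$$

*Proof.* Given the past, the next observation is a fixed linear functional of $\xi$. Gaussian conditioning and induction give the conditional laws. Finally, $\mathbb E|\mu|^2=N-\mathbb E\operatorname{tr}(I-H)=\mathbb E\operatorname{tr}H\le n$. ∎

Next we define a law $\nu$ on partitions with three leaves. Choose a uniform ordered pair $(i,j)$ of distinct coordinates. Independently, draw $c,c'$ i.i.d. from the distribution of the root cutpoint conditioned on $[1/3,2/3]$. With $h=\mathbb 1\{x_i<c\}$ and $h'=\mathbb 1\{x_j<c'\}$, the leaf indicators are
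$$hh',\qquad h(1-h'),\qquad 1-h .$$
For $d\ge2$, the law of a BART partition dominates $p\nu$, with $p>0$ independent of $d$ and $T$. One may take $p=\frac12\alpha^22^{-\beta}(1-\alpha)^3\rho^2$, where $\rho>0$ is the probability that the root cutpoint lies in $[1/3,2/3]$.

**Lemma 3.** *Let $Q[f]=\sum_{a=1}^nw_af(x_a)$, with arbitrary nodes and real weights.*

*(a) Let $h_l=\mathbb 1\{x_{i_l}<c_l\}$ for $l\le m$, with distinct $i_l$ and with $c_l\in[1/3,2/3]$. Put $E_{ll'}=(\Pi-Q)[h_lh_{l'}]$. Then $\sum_{l,l'}E_{ll'}^2\ge(2/9)^2(m-n)$.*

*(b) Let $e$ be the vector of errors of $Q$ on the leaf indicators of a partition drawn from $\nu$. If $d\ge4n$, then $\mathbb E\min(|e|^2,1)\ge1/(256n)$.*

*Proof.* (a) The matrix $(\Pi[h_lh_{l'}])$ equals $(c_lc_{l'})+\operatorname{diag}(c_l(1-c_l))$, so its eigenvalues are at least $2/9$. The matrix $(Q[h_lh_{l'}])$ has rank at most $n$. On its null space, which has dimension at least $m-n$, we have $|Eu|\ge\frac29|u|$. Summing $|Eu|^2$ over an orthonormal basis of that space gives the claim.

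(b) Take $m=4n$. Draw the $i_l$ without replacement, and draw the $c_l$ independently as in $\nu$. Let $\Sigma=\sum_{l,l'}\min(E_{ll'}^2,1)$.

At most $\Sigma$ entries of $E$ exceed one in modulus. Deleting one index for each of them leaves a principal submatrix of size at least $m-\Sigma$ with no such entry. Part (a) applied to this submatrix gives $\Sigma\ge\frac4{81}(3n-\Sigma)$, and so $\Sigma\ge n/8$.

Each ordered pair $l\ne l'$ defines a partition with law $\nu$. Its error vector satisfies $e_1=E_{ll'}$ and $e_1+e_2=E_{ll}$. Hence $\mathbb E\Sigma\le2m^2\,\mathbb E\min(|e|^2,1)$, which proves (b). ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 2

**Upper bound.** We use Maurey's sampling argument [19]. Any $f\in\mathcal A$ is the mean of a random tree in $\mathcal F_1$ that is bounded by one. The average of $T$ independent copies has expected squared $L^2$ distance at most $1/T$ from $f$. Theorem 1 therefore gives error at most $T^{-3/4}$. For large $n$ we may take $T$ of order $n^2/(\log n)^{16D}$. For bounded $n$ we return zero.

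**Sequential methods.** Take $h_1,\dots,h_m$ as in Lemma 3(a), with grid cutpoints, and let
$$f=\sigma\sum_{l,l'=1}^m\xi_{ll'}h_lh_{l'}\in\mathcal F_{m^2},$$
where the $\xi_{ll'}$ are independent standard Gaussians. By Lemmas 2 and 3(a), the conditional law of $\Pi[f]$ given the data is Gaussian with variance at least $\sigma^2(2/9)^2(m-n)$.

For (a), take $m=\min(d,\lfloor\sqrt T\rfloor)$. If $n<m$, the estimate is exact with probability zero.

For (b), take $m=2n$ and $\sigma=1/(10m^2)$. By Markov's inequality, $f\in\mathcal A$ with probability at least $0.9$. A method with error $\varepsilon$ on $\mathcal A$ is thus within $\varepsilon$ of $\Pi[f]$ with probability at least $0.675$. The conditional standard deviation is at least $n^{-3/2}/180$, so this probability is at most $0.4$ if $\varepsilon\le n^{-3/2}/360$.

**Fixed rules.** Suppose $d\ge4n$, and put $t=4096n$. Let $f$ be a sum of $t$ independent trees with partitions drawn from $\nu$ and independent $\mathcal N(0,\sigma^2)$ leaf values, where $\sigma=1/(30t)$. Then $f\in\mathcal F_t$, and $f\in\mathcal A$ with probability at least $0.9$.

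Let $e^{(1)},\dots,e^{(t)}$ be the error vectors of the linear part of the rule on these partitions. By Lemma 3(b), $\sum_j\min(|e^{(j)}|^2,1)$ has mean at least $16$. Its variance is at most its mean, so it is at least $8$ with probability at least $3/4$. Given the partitions, the error of the rule is Gaussian with variance $\sigma^2\sum_j|e^{(j)}|^2$. Its modulus is therefore at most $\sigma$ with probability at most
$$\frac14+\frac2{\sqrt{16\pi}}<0.54 .$$
Thus the rule has error greater than $\sigma$ on both $\mathcal A$ and $\mathcal F_t$. This proves the remaining claims of (a) and (b). ∎

### C.2 Proof of Theorem 3

**(a)** The posterior mean minimises mean squared error. It is therefore enough to exhibit a sequential method with the stated risk.

A union bound over nodes shows that some tree has depth above $D$ with probability at most $T2^D((D+1)!)^{-\beta}$. Given $A$, take
$$D=\lceil b\log T/\log\log T\rceil,\qquad b=(2A+8)/\beta .$$
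This probability is then at most $T^{-2A-6}$ for large $T$.

*Grid cutpoints.* Run Algorithm 1 independently $\lceil8(2A+6)\log T\rceil$ times. Take the median and clip it to $[-T,T]$. Since $D=o(\log T)$, the cost is $T^{1/2+o(1)}\le n$.

Given the partitions, $\Pi[f]$ is centred Gaussian with variance at most one. By Theorem 1 and Hoeffding's inequality, the estimate equals $\Pi[f]$ outside an event of probability at most $2T^{-2A-6}+2e^{-T^2/2}$. On that event the error is at most $T+|\Pi[f]|$. By the Cauchy–Schwarz inequality, the mean squared error is $O(T^{-A-1})$.

*Continuous cutpoints.* Take $A=2$ above and put $q=\lfloor(\log T)^{\eta/(32b)}\rfloor$. Let $f_q(x)$ be the value of $f$ at the centre of the cell of the $q$-grid that contains $x$. This is a sum of $T$ trees with grid cutpoints and no greater depth. Each value of $f_q$ costs one value of $f$.

For large $T$ we have $q^{8D}\le T^{\eta/2}$. The procedure above therefore estimates $\Pi[f_q]$ with mean squared error $O(T^{-3})$, using $T^{1/2+\eta/2+o(1)}\le n/2$ evaluations. We estimate $\Pi[f-f_q]$ by Monte Carlo with $\lfloor n/4\rfloor$ points.

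A cut can separate a uniform point from the centre of its grid cell only if it meets the grid interval of the relevant coordinate. This has probability at most $1/q$. The expected number of cuts in a tree is at most $\kappa=\sum_{l\ge0}2^l((l+1)!)^{-\beta}<\infty$. Since the leaf values are independent,
$$\mathbb E\|f-f_q\|_{L^2(\Pi)}^2\le2\kappa/q .$$
The total mean squared error is thus $O(1/(qn)+T^{-3})$, which proves the claim for any $a<\eta/(32b)$. If the depth is capped at a constant $D$, the same argument applies with $q=\lfloor T^{\eta/(16D)}\rfloor$.

**(b)** We show that the design is nearly independent of any single tree, so that Lemma 3(b) applies to that tree.

Reveal all the partitions to the estimator after the design has been run. Apply Lemma 2 to $\sqrt Tf$ conditionally on the partitions, with the leaf indicators as the $g_\ell$. Put $r=(I-H)v$. A subscript $T$ denotes the coordinates or rows belonging to the last tree, and $H_T$ denotes its diagonal block. A subscript $-$ refers to the other trees. By exchangeability of the trees,
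$$\text{mean squared error}\ge\frac{\mathbb E|r|^2}T=\mathbb E|r_T|^2,\qquad \mathbb E\operatorname{tr}H_T\le\frac nT,\qquad \mathbb E|\mu_T|^2\le\frac nT . \tag{5}$$
In particular, the event $G=\{\|H_T\|_{\mathrm{op}}\le1/2\}$ satisfies $\mathbb P(G^c)\le2n/T$.

Let $w$ be the minimum-norm minimiser of $|v_--\Phi_-w|$, and put $e=v_T-\Phi_Tw$. The vector $(v_--\Phi_-w,0)$ is orthogonal to the columns of $\Phi$. Applying $I-H$ to $v-\Phi w$ therefore gives $r_T=(I-H_T)e$. With $\psi=\min(|e|^2,1)$, it follows that
$$\mathbb E|r_T|^2\ge\tfrac14\,\mathbb E[\psi\mathbb 1_G]. \tag{6}$$

Let $\mathbb P_0$ be the joint law of the partitions and the data when the leaf values of the last tree are set to zero. Under $\mathbb P_0$, the nodes and $w$ are independent of the last partition. Lemma 3(b) gives
$$\mathbb E_0\psi\ge\frac p{256n}. \tag{7}$$

We now compare $\mathbb P_0$ with $\mathbb P$ on $G$. If $\Phi_-z=0$, then $\Phi z$ is supported on the last tree and is fixed by $H$. On $G$ this forces $\Phi z=0$. Thus $\Phi$ and $\Phi_-$ have the same null space, and the same is true of their first $a$ columns for every $a$.

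Along any data sequence in $G$, the conditional law of each observation, given the partitions and the past, is therefore either the same point mass under both laws or a nondegenerate Gaussian under both. These conditional laws are those of the fixed design with the same nodes. Multiplying their density ratios shows that the likelihood ratio $\mathcal L=d\mathbb P_0/d\mathbb P$ on $G$ is the one for that fixed design. By Bayes' formula, it is the ratio of the posterior to the prior density of $\xi_T$ at zero:
$$\mathcal L=\det(I-H_T)^{-1/2}\exp\Big(-\tfrac12\mu_T^\top(I-H_T)^{-1}\mu_T\Big)\ge e^{-|\mu_T|^2}\ge1-|\mu_T|^2 .$$
Using (5), we find
$$1-\mathbb E_0\psi\ \ge\ \mathbb E\big[(1-\psi)\mathcal L\,\mathbb 1_G\big]\ \ge\ 1-\frac{2n}T-\mathbb E[\psi\mathbb 1_G]-\frac nT .$$
Together with (6) and (7), this bounds the mean squared error below by
$$\frac14\Big(\frac p{256n}-\frac{3n}T\Big).$$
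This is at least $p/(2048n)$ when $n^2\le pT/1536$.

**(c)** The leaf values are independent and centred. A deterministic fixed rule therefore has mean squared error $w_0^2+\mathbb E|e|^2$, where $e$ is the error vector of its linear part on one BART partition. By Lemma 3(b), this is at least $p/(256n)$.

**(d)** Condition on the partitions, and let $\Gamma$ be the Gram matrix of all the leaf indicators in $L^2(\Pi)$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues. By Lemma 2, the conditional expected squared $L^2$ error of any estimator is at least
$$\frac1T\operatorname{tr}\big((I-H)\Gamma\big)\ge\frac1T\sum_{j>n}\lambda_j ,$$
because $H$ is a projection of rank at most $n$.

We may regard each partition as drawn from $\nu$ with probability $p$. Let $N_*$ be the number of distinct unordered pairs $\{i,j\}$ among the partitions drawn in this way. For each such pair, choose one leaf indicator $hh'$.

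In the ANOVA decomposition, the second-order component of $hh'$ is $(h-c)(h'-c')$. These components are orthogonal for distinct pairs, and each has squared norm at least $(2/9)^2$. The corresponding principal submatrix of $\Gamma$ therefore dominates $(2/9)^2I$. By interlacing, $\Gamma$ has at least $N_*$ eigenvalues of this size or larger.

Finally, with $P=\binom d2\ge T/4$,
$$\mathbb EN_*=P\big(1-(1-p/P)^T\big)\ge P\big(1-e^{-pT/P}\big)\ge\frac T4\big(1-e^{-4p}\big).$$
The risk is at least $(2/9)^2(\mathbb EN_*-n)/T$. For $n\le cT$ with $c$ small enough, this is bounded below by a positive constant. ∎
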